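# A Guessing Game for Verifying Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

How can a verifier that sees only random samples make sure that an untrusted learner has not withheld a better hypothesis? Goldwasser, Rothblum, Shafer, and Yehudayoff answered this question for Fourier-sparse functions by delegating a run of the Goldreich-Levin algorithm and auditing the answers. We give a simpler proof of their theorem. The verifier sends independent uniform points, the prover guesses one secret bit for each, and the verifier checks a single inequality. The protocol is proper, and the verifier's sample complexity does not depend on the dimension.

We also give short, self-contained proofs of the other two main results of their paper. First, verification can be quadratically cheaper than learning and testing. Second, for some classes it is as expensive as learning.

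> *It is an error to believe that rigor in the proof is the enemy of simplicity.*
>
> David Hilbert, "Mathematical Problems" (1900)

## 1 Introduction

Measuring the loss of a proposed hypothesis is easy. The hard part of verifying a learner is to establish that nothing else in the class does much better. Goldwasser, Rothblum, Shafer, and Yehudayoff (2020), henceforth GRSY, formalized this task as *PAC verification*. For Fourier-sparse functions it comes down to the following.

**Question 1 (Detecting an omission).** *A prover supplies a list that supposedly contains every large Fourier coefficient of $f$. What is the simplest way for a verifier with random samples to check that none is missing?*

Earlier solutions have the verifier simulate a query algorithm that searches the spectrum. We show that the verifier needs only an upper bound on one number, and that the prover can establish this bound by doing well in a guessing game.

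### 1.1 Overview of Results

GRSY state three main results (their Lemmas 2.5, 3.8 and 4.1). We take the result on Fourier-sparse functions as the main theorem, and its new proof is our main contribution. We prove the other two as well.

**Theorem (Informal version of Theorem 2.1).** *The class of $t$-sparse functions is proper 1-PAC verifiable under the uniform distribution. The prover makes queries, the verifier takes $\tilde O(t^4/\varepsilon^4)$ random samples, and both are efficient.*

*Proof idea.* Consider $M=\sum_T\hat f(T)^4$. The small coefficients together contribute little to $M$. Hence a good list accounts for almost all of $M$, and a list that omits a large coefficient does not. The verifier can estimate the list's contribution unaided, so it only needs an upper bound on $M$. We describe a game in which the best achievable score is exactly $(1-M)/2$. Cheating cannot improve the score, so it cannot make $M$ look smaller. ■

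**Theorem (Informal version of Theorem 3.1).** *There are classes that can be verified with one message and $\tilde O(\sqrt d)$ samples, while learning them or testing closeness to them requires more than $d$ samples.*

*Proof idea.* On a domain of size $\tilde O(d)$, the prover can describe the entire distribution, and the verifier can check the description by counting collisions. A class built from low-degree polynomials looks random to anyone holding only $d$ samples. ■

**Theorem (Informal version of Theorem 4.1).** *Verifying parities on $d$ bits requires $d-2$ samples.*

*Proof idea.* The prover behaves as if the labels were pure noise. ■

### 1.2 Related Works

**Fourier-sparse functions.** GRSY plant labeled samples in random subspaces, show that Goldreich-Levin decoding tolerates a few false answers, and show that many false answers are caught under repetition. Hiding known examples among the questions is their idea.

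The closest work is by Gur et al. (2024), who already obtained a sample complexity independent of the dimension. They hash the spectrum into random cosets and show that the heavy coefficients are isolated. They then approximate the largest coefficient in each coset by that coset's fourth moment, and remove the verifier's queries with a query-to-sample compiler. The use of fourth moments, and leaving the search to the honest prover, come from their work. Caro et al. (2024) compare the *second* moment of a list with the total Fourier weight, which requires a promise that the spectrum is concentrated.

Our proof adds two observations. A single global fourth moment suffices for every $f$, which removes the hashing, the isolation argument and the promise. Moreover, only a one-sided bound on it is needed, and a guessing game supplies one. This removes the compiler, the consistency checks and the case analysis of how often the prover lies. The game is in the spirit of the graph non-isomorphism protocol (Goldreich, Micali, & Wigderson, 1991) and of rational proofs (Azar & Micali, 2012).

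**The separation.** GRSY use multi-thresholds, a tolerant identity tester, and the support size lower bound of Valiant and Valiant (2010). Mutreja and Shafer (2023) improved the protocol by having the prover send a discretized distribution (see also Bun, Desai, & Ferreira Pinto, 2026). We follow that plan, using the "learn in $\chi^2$, then test" method of Acharya, Daskalakis, and Kamath (2015). Its ingredients here are the add-one estimator, as analyzed by Kamath et al. (2015), and collision counting (Goldreich & Ron, 2000). Our choice of class replaces the Valiant-Valiant theorem with bounded independence, a classical source of testing lower bounds (Goldreich, Goldwasser, & Ron, 1998).

**The lower bound.** GRSY use a randomly chosen class. Simulating the honest prover for a fixed distribution goes back to Chiesa and Gur (2018), and Caro et al. (2024, Section 6) obtain a linear lower bound for parities in this way. Section 4 is a direct version of that argument, and we claim no new idea there.

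### 1.3 Preliminaries

For $T\subseteq[n]$ and $x\in\{0,1\}^n$, let $\chi_T(x)=(-1)^{\sum_{i\in T}x_i}$. Every $f:\{0,1\}^n\to\mathbb R$ equals $\sum_T\hat f(T)\chi_T$, where $\hat f(T)=\mathbb E_x[f(x)\chi_T(x)]$. It is *$t$-sparse* if at most $t$ coefficients are non-zero. Parseval's identity states that $\sum_T\hat f(T)^2=\mathbb E[f^2]$.

We use Hoeffding's inequality in the following form. An average of $m$ independent variables in $[-1,1]$ exceeds its mean by more than $\lambda$ with probability at most $e^{-m\lambda^2/2}$, and the same bound holds for deviations below the mean.

The honest prover runs a textbook algorithm, which plays no role in soundness. Its short proof is included in Appendix A.

**Fact 1.1** (Goldreich & Levin, 1989; Kushilevitz & Mansour, 1993). *Given query access to $f:\{0,1\}^n\to\{\pm1\}$ and $\eta,\delta\in(0,1)$, one can compute in time $\mathrm{poly}(n,1/\eta,\log(1/\delta))$ a collection of at most $2/\eta$ sets that, with probability at least $1-\delta$, includes every $T$ with $\hat f(T)^2\ge\eta$.*

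### 1.4 Definition of PAC Verification

For a distribution $\mathcal D$ over labeled examples, let $L_{\mathcal D}(h)=\mathbb E_{(x,y)\sim\mathcal D}[(h(x)-y)^2]$ and $L_{\mathcal D}(\mathcal H)=\inf_{h\in\mathcal H}L_{\mathcal D}(h)$. In Sections 3 and 4, labels and hypotheses take values in $\{0,1\}$, so the loss is the probability of error.

**Definition 1.2** (GRSY). *Call $h$ good if $L_{\mathcal D}(h)\le\alpha L_{\mathcal D}(\mathcal H)+\varepsilon$. A verifier $V$ and a prover $P$ $\alpha$-PAC verify $\mathcal H$ with respect to a family of distributions if the following hold for all inputs $\varepsilon,\delta$ and every $\mathcal D$ in the family.*

- ***Completeness.*** *With $P$, the verifier outputs a good hypothesis with probability at least $1-\delta$.*
- ***Soundness.*** *With any prover, however powerful, the verifier rejects or outputs a good hypothesis with probability at least $1-\delta$.*

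The verifier's samples and coins are private. It is *proper* if every hypothesis it outputs lies in $\mathcal H$. When no family is named, all distributions are allowed. An *$\alpha$-PAC learner* outputs a good hypothesis with probability at least $1-\delta$ without a prover. Our verifiers always reject malformed messages.

### 1.5 Organization of this Paper

Section 2 proves the main theorem. Sections 3 and 4 prove the separation and the lower bound. The three sections are independent of one another.

## 2 Efficient Verification of Fourier-Sparse Functions

Throughout this section, $f:\{0,1\}^n\to\{\pm1\}$ is arbitrary, and $\mathcal D$ is the distribution of $(x,f(x))$ for uniform $x$.

**Theorem 2.1.** *The class $\mathcal H$ of $t$-sparse functions $\{0,1\}^n\to\mathbb R$ is proper 1-PAC verifiable with respect to these distributions, for all $\varepsilon,\delta\in(0,1)$, by a two-message protocol. The honest prover has query access to $f$, and the verifier uses*
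$$O\!\left(\frac{t^4}{\varepsilon^4}\log\frac{2t}{\varepsilon\delta}\right)$$
*random samples. Both run in time $\mathrm{poly}(n,t,1/\varepsilon,\log(1/\delta))$.*

This implies Lemma 2.5 of GRSY, whose verifier is improper and which assumes $\varepsilon\ge4t2^{-n/10}$. We derive the theorem from the following answer to Question 1.

**Lemma 2.2 (Verifying a list).** *Let $\tau,\delta\in(0,1)$ and $\eta=\tau^4/20$. Call a list $L$ with estimates $(a_T)_{T\in L}$ correct if*
$$|\hat f(T)|<\tau\ \text{ for all }T\notin L,\qquad |a_T-\hat f(T)|\le\eta\ \text{ for all }T\in L.$$
*Protocol 1 has the following properties.*

- ***Completeness.*** *With the honest prover, $V$ outputs a correct list with probability at least $1-\delta$.*
- ***Soundness.*** *With any prover, $V$ outputs an incorrect list with probability at most $\delta$.*
- ***Double efficiency.*** *$V$ uses $O(\tau^{-8}\log\frac2{\tau\delta})$ samples, and both parties run in time $\mathrm{poly}(n,1/\tau,\log(1/\delta))$.*

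### 2.1 The Guessing Protocol

A *challenge* consists of a point $w$ and a secret $s\in\{\pm1\}$. To produce one, the verifier takes three samples, at points $x,y,z$, and tosses a fair coin:
$$(w,s)=\begin{cases}\big(x,\ f(x)\big)&\text{on heads,}\\[2pt] \big(x\oplus y\oplus z,\ -f(x)f(y)f(z)\big)&\text{on tails.}\end{cases}$$

> **Protocol 1** VerifyList$(n,\tau,\delta)$
>
> Let $\eta=\tau^4/20$ and $m=\lceil8\eta^{-2}\ln\frac3{\eta\delta}\rceil$.
>
> 1. $V$ draws $m$ independent challenges $(w_j,s_j)$ and sends $w_1,\dots,w_m$.
> 2. $P$ sends guesses $b_1,\dots,b_m\in\{\pm1\}$ and a list $L$ of at most $2/\eta$ distinct subsets of $[n]$. The honest prover sets $b_j=f(w_j)$ and obtains $L$ from Fact 1.1 with failure probability $\delta/3$.
> 3. $V$ takes $m$ fresh samples. For each $T\in L$, it lets $a_T$ be the average of $f(x)\chi_T(x)$ over them.
> 4. $V$ computes $\tilde M=1-\frac2m\sum_jb_js_j$. It outputs $L$ and $(a_T)_{T\in L}$ if
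> $$\tilde M-\sum_{T\in L}a_T^4\le10\eta,$$
> and rejects otherwise.

Let $M=\sum_T\hat f(T)^4$. The next claim says that no prover can make $\tilde M$ noticeably smaller than $M$.

**Claim 2.3.** *For every prover, $\mathbb P[\tilde M<M-\eta]\le\delta/3$. For the honest prover, also $\mathbb P[\tilde M>M+\eta]\le\delta/3$.*

**Proof.** Expanding the last factor in characters gives the familiar identity
$$\mathbb E\big[f(x)f(y)f(z)f(x\oplus y\oplus z)\big]=\sum_T\hat f(T)\,\big(\mathbb E[f\chi_T]\big)^3=M.$$
Thus $\mathbb E[f(w)s]=(1-M)/2$, and the honest prover has $\mathbb E[\tilde M]=M$. By Hoeffding's inequality, each of its two deviations has probability at most $e^{-m\eta^2/8}\le\delta/3$.

The point $w$ is uniform both on heads and on tails, so it is independent of the coin. On heads, $s=f(w)$. Therefore
$$\mathbb P[s=f(w)\mid w]\ge\tfrac12\quad\text{for every }w,$$
which means that $f(w)$ is always a best guess.

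Now take any prover, and condition on its coins and on $w_1,\dots,w_m$. Its guesses are then fixed, the secrets are still independent, and each $b_j$ is at most as likely to equal $s_j$ as $f(w_j)$ is. Its number of correct guesses is therefore stochastically dominated by that of the honest prover. Hence $\mathbb P[\tilde M<M-\eta]$ is largest for the honest prover. ■

**Proof of Lemma 2.2.** The samples in Step 3 are independent of $L$. So, except with probability $\frac4\eta e^{-m\eta^2/2}\le\delta/3$, every $a_T$ is within $\eta$ of $\hat f(T)$. Assume that this holds.

If $a,c\in[-1,1]$ and $|a-c|\le\eta$, then
$$|a^4-c^4|=|a-c|\,|a+c|\,(a^2+c^2)\le2\eta(3c^2+2\eta^2).$$
Summing over $L$, and using Parseval's identity and $|L|\le2/\eta$, gives
$$\Big|\sum_{T\in L}a_T^4-\sum_{T\in L}\hat f(T)^4\Big|\le6\eta+8\eta^2\le8\eta.\tag{1}$$

- **Completeness.** Except with a further probability $2\delta/3$, we have $\tilde M\le M+\eta$, and $\hat f(T)^2<\eta$ for all $T\notin L$. Then, by (1),
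$$\tilde M-\sum_{T\in L}a_T^4\le\sum_{T\notin L}\hat f(T)^4+9\eta\le\eta\sum_T\hat f(T)^2+9\eta=10\eta.$$
So $V$ outputs the list, which is correct because $\eta<\tau^2$.

- **Soundness.** Except with a further probability $\delta/3$, we have $\tilde M\ge M-\eta$. If $V$ does not reject, then by (1),
$$\sum_{T\notin L}\hat f(T)^4\le\tilde M-\sum_{T\in L}a_T^4+9\eta\le19\eta<\tau^4,$$
so the list is correct.

- **Double efficiency.** The verifier takes $4m$ samples and computes at most $1+2/\eta$ averages. The prover makes $m$ queries and invokes Fact 1.1 once. ■

### 2.2 From the List to a Hypothesis

**Proof of Theorem 2.1.** Run Protocol 1 with $\tau=\sqrt{\varepsilon/(2t)}$, so that $\eta=\varepsilon^2/(80t^2)$. Unless it rejects, the verifier outputs
$$h=\sum_{T\in S}a_T\chi_T,$$
where $S$ consists of the $\min\{t,|L|\}$ members of $L$ with the largest $|a_T|$. By Lemma 2.2, it suffices to show that $h$ is good whenever the list is correct.

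Write $W(A)=\sum_{T\in A}\hat f(T)^2$. Let $g\in\mathcal H$ have Fourier support $A$, so $|A|\le t$. By Parseval's identity,
$$L_{\mathcal D}(g)\ge1-W(A),\qquad L_{\mathcal D}(h)\le1-W(S)+t\eta^2.$$
Since $|a_T^2-\hat f(T)^2|\le2\eta$ on $L$, the choice of $S$ gives $W(A\cap L)\le W(S)+4t\eta$. Also $W(A\setminus L)\le t\tau^2$. Therefore
$$L_{\mathcal D}(h)-L_{\mathcal D}(g)\le t\tau^2+4t\eta+t\eta^2\le\frac\varepsilon2+\frac{\varepsilon^2}{16t}\le\varepsilon.\ \blacksquare$$

**Remark 2.4.** For the intermediate task of verifying a list, GRSY use $\tilde O(n/\tau)$ samples, which is incomparable with our $\tilde O(\tau^{-8})$. For PAC verification itself, their analysis gives $\tilde O(n^4t^{10}/\varepsilon^{11})$ samples, compared with $\tilde O(t^4/\varepsilon^4)$ here.

## 3 Separating Verification from Learning and Testing

**Theorem 3.1.** *There are classes $\mathcal T_1,\mathcal T_2,\ldots\subseteq\{0,1\}^{\mathbb R}$ such that for any fixed $\varepsilon,\delta\in(0,\frac12)$ and $0<\alpha<\beta<\frac12$, and all large enough $d$:*

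*(i) $\mathcal T_d$ is proper 1-PAC verifiable with a single message. The verifier uses $O(\sqrt d\log(d)\log(1/\delta)/\varepsilon^5)$ samples, the honest prover uses $O(d\log^2(d)\log(1/\delta)/\varepsilon^2)$ samples, and each runs in time polynomial in its sample size.*

*(ii) Agnostic PAC learning $\mathcal T_d$ requires $\Omega((d+\log(1/\delta))/\varepsilon^2)$ samples.*

*(iii) 2-PAC learning $\mathcal T_d$ requires more than $d$ samples, even under the promise $L_{\mathcal D}(\mathcal T_d)>0$.*

*(iv) Distinguishing $L_{\mathcal D}(\mathcal T_d)\le\alpha$ from $L_{\mathcal D}(\mathcal T_d)\ge\beta$ with probability $1-\delta$, without a prover, requires more than $d$ samples.*

Each item is at least as strong as its counterpart in Lemma 3.8 of GRSY. That lemma asserts the existence of suitable classes. We use different classes, and we do not reprove its bounds for multi-thresholds.

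### 3.1 The Class $\mathcal T_d$

Let $k\ge2$ be the least integer with $k!\ge d^2$, and let $q$ be the power of two in $[k^2,2k^2)$. Then $k\to\infty$ as $d\to\infty$, while $k=O(\log d)$ and $k!\le kd^2$. Since $k^k\le e^kk!$,
$$q^k\le(2e^2)^k(k!)^2=\mathrm{poly}(d).$$
Identify $\mathcal X_d=[d]\times\mathbb F_q$ with a subset of $\mathbb R$, and call each $\{i\}\times\mathbb F_q$ a *block*. Fix a map $\varphi:\mathbb F_q\to\{0,1\}$ that takes both values equally often.

**Definition 3.2.** *$\mathcal T_d$ consists of the functions that vanish outside $\mathcal X_d$ and satisfy $h(i,u)=\varphi(p_i(u))$ for some polynomials $p_1,\dots,p_d$ over $\mathbb F_q$ of degree less than $k$.*

By interpolation, uniformly random polynomials give independent fair labels on any set with at most $k$ points in each block. In particular, every such set is shattered.

### 3.2 Efficient Generation and Verification of Certificates

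**Claim 3.3.** *Let $p$ be an unknown distribution on $N$ points. There is an efficient one-message protocol, complete and sound with error $\delta$, for outputting a distribution $Q$ with $d_{\mathsf{TV}}(p,Q)\le\varepsilon/2$. The verifier uses $O(\sqrt N\log(1/\delta)/\varepsilon^5)$ samples, and the honest prover uses $O(N\log(1/\delta)/\varepsilon^2)$.*

**Proof.** Let $\rho=\varepsilon^2/4$, $K=\lceil2N/\rho\rceil$, $B=K+N$ and $r=\lceil\log_2(2/\delta)\rceil$. The prover sends $r$ candidate distributions whose probabilities are positive multiples of $1/B$. For a candidate $Q$, the Cauchy-Schwarz inequality gives
$$\mu(Q):=\sum_\omega\frac{p(\omega)^2}{Q(\omega)}=1+\sum_\omega\frac{(p(\omega)-Q(\omega))^2}{Q(\omega)}\ge1+4\,d_{\mathsf{TV}}(p,Q)^2.\tag{2}$$

*Generation.* For each candidate, the honest prover takes $K$ fresh samples and sets $Q(\omega)=(c_\omega+1)/B$, where $c_\omega$ counts the occurrences of $\omega$. For $p(\omega)>0$, the binomial theorem gives
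$$\mathbb E\frac1{c_\omega+1}=\frac{1-(1-p(\omega))^{K+1}}{(K+1)p(\omega)}\le\frac1{Kp(\omega)}.$$
Thus $\mathbb E\mu(Q)\le B/K\le1+\rho/2$. By Markov's inequality applied to $\mu-1$, some candidate has $\mu\le1+\rho$, except with probability $2^{-r}\le\delta/2$.

*Verification.* Given samples $\omega_1,\dots,\omega_m$, the statistic
$$Z=\binom m2^{-1}\sum_{i<j}\frac{\mathbb 1(\omega_i=\omega_j)}{Q(\omega_i)}$$
has mean $\mu=\mu(Q)\ge1$. We have $\sum p^2/Q^2\le B\mu$, so $\max p/Q\le\sqrt{B\mu}$ and $\sum p^3/Q^2\le\mu\sqrt{B\mu}$. Terms with disjoint index pairs are independent. Hence, for $m=\lceil32\sqrt B/\rho^2\rceil$,
$$\operatorname{Var}Z\le\frac4{m^2}\sum\frac{p^2}{Q^2}+\frac4m\sum\frac{p^3}{Q^2}\le\frac{8\sqrt B}m\mu^2\le\frac{(\rho\mu)^2}4.$$
By Chebyshev's inequality, $|Z-\mu|\le\rho\mu$ with probability at least $3/4$. The verifier takes the median over $O(\log(r/\delta))=O(\log(1/\delta))$ independent batches, using the same batches for all candidates. Except with probability $\delta/2$, all $r$ medians have relative error at most $\rho$.

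The verifier outputs the first candidate whose median is at most $(1+\rho)^2$, and rejects if there is none. When the medians are accurate, every candidate with $\mu\le1+\rho$ passes. Moreover, every candidate that passes has $\mu\le(1+\rho)^2/(1-\rho)\le1+4\rho$, since $\rho<1/5$. By (2), it is within $\sqrt\rho=\varepsilon/2$ of $p$. ■

**Proof of Theorem 3.1(i).** Merge all points outside $\mathcal X_d$ into one. This preserves the loss of every member of $\mathcal T_d$ and leaves $N=2dq+2=O(d\log^2d)$ labeled points. Apply Claim 3.3, and output an $h\in\mathcal T_d$ that minimizes $L_Q$. It is found by trying all $q^k$ polynomials separately in each block. Losses under $Q$ and $\mathcal D$ differ by at most $\varepsilon/2$, so $h$ is good. ■

### 3.3 Lower Bounds for Learning and Testing

**Proof of Theorem 3.1(ii) and (iii).** Fix a set $Y$ with $k$ points in each block, and a point $x_0\notin\mathcal X_d$. Choose $g:Y\to\{0,1\}$ uniformly. Let $\mathcal D$ give mass $1/d$ to $(x_0,1)$ and spread the rest evenly over the graph of $g$. Since $Y$ is shattered, $L_{\mathcal D}(\mathcal T_d)=1/d>0$.

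Consider a learner with at most $d\sqrt k=o(|Y|)$ samples, and condition on its samples and coins. Its output is fixed, and the unseen labels are independent fair bits. By Hoeffding's inequality, with probability $1-o(1)$ its loss is at least $\frac12-o(1)>\frac2d+\varepsilon$. Hence, for some $g$, it fails with probability greater than $\delta$.

This proves (iii). It also proves (ii), because $k\to\infty$ while $\varepsilon$ and $\delta$ are fixed. (For an absolute constant in (ii), uniform over $\varepsilon,\delta<1/64$, apply the usual $\Omega((\mathsf{VC}+\log(1/\delta))/\varepsilon^2)$ bound with $\mathsf{VC}(\mathcal T_d)\ge d$, as GRSY do. See Anthony & Bartlett, 1999, Theorem 5.2.) ■

**Proof of Theorem 3.1(iv).** Draw $d$ uniform points of $\mathcal X_d$ and label them by a function $g$. In the first experiment, $g\in\mathcal T_d$ is given by uniformly random polynomials, so the class has loss $0$. In the second, $g:\mathcal X_d\to\{0,1\}$ is uniformly random. There, Hoeffding's inequality and a union bound show that the class has loss below $\beta$ with probability at most
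$$q^{kd}\exp\!\big(-2(\tfrac12-\beta)^2dq\big)=o(1),$$
because $k\log q=o(q)$. A tester with $d$ samples would therefore distinguish the experiments with advantage $1-2\delta-o(1)$.

However, the labels have the same conditional distribution in both experiments unless some block is hit at least $k$ times. That event has probability at most $d\binom dkd^{-k}\le d/k!\le1/d$, a contradiction. ■

## 4 Lower Bound of $d-2$

Let $\mathcal H_d$ be the class of parities $x\mapsto\langle a,x\rangle$ on $\mathbb F_2^d$. It has $2^d$ members and shatters a basis, so its VC dimension is $d$. The next theorem implies Lemma 4.1 of GRSY. It removes the logarithmic gap and also covers improper verifiers.

**Theorem 4.1.** *Let $\varepsilon,\delta\in(0,\frac14)$ and $\alpha\ge1$. A verifier that $\alpha$-PAC verifies $\mathcal H_d$ using at most $m$ random samples has $m\ge d-2$, whatever oracle the prover uses.*

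**Proof.** Let $\mathcal U$ be uniform on $\mathbb F_2^d\times\{0,1\}$, and let $\mathcal D_a$ be uniform on the graph of $\langle a,\cdot\rangle$. Fix the prover that ignores its oracle and simulates the honest prover for $\mathcal U$. Write $\mathbb P_{\mathcal U}$ and $\mathbb P_a$ for probabilities when the verifier interacts with this prover and samples from $\mathcal U$ and $\mathcal D_a$, respectively. Let $G_a$ be the event that the verifier outputs an $h$ with $L_{\mathcal D_a}(h)\le\varepsilon$.

Choose $a$ uniformly. The $m$ sample points are linearly independent except with probability at most $2^{m-d}$. When they are, their labels are independent fair bits, as under $\mathcal U$. So completeness for $\mathcal U$ gives $\mathbb E_a\mathbb P_a[\text{reject}]\le\delta+2^{m-d}$. Soundness for each $\mathcal D_a$ then gives
$$\mathbb E_a\mathbb P_a[G_a]\ge1-2\delta-2^{m-d}.$$
On the other hand, distinct parities disagree on half of the domain, so the events $G_a$ are disjoint. Since $\mathcal D_a\le2\,\mathcal U$ pointwise,
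$$\mathbb E_a\mathbb P_a[G_a]\le2^{-d}\sum_a2^m\,\mathbb P_{\mathcal U}[G_a]\le2^{m-d}.$$
Hence $2^{m-d+1}\ge1-2\delta\ge\frac12$. ■

## 5 Directions for Future Work

We have not optimized the exponent in Theorem 2.1, and it would be interesting to find the best dependence on $t/\varepsilon$ that an efficient prover allows. The argument of Claim 2.3 applies to any average of a product of values of $f$ in which all points but one are independent samples and the remaining point is uniform. Are there other classes for which such an average certifies that a hypothesis is nearly optimal?

## Appendix A: Finding Heavy Coefficients with Queries

The following proof is standard (see O'Donnell, 2014, Section 3.5).

**Proof of Fact 1.1.** For $S\subseteq[j]$, apply Parseval's identity to the function $z\mapsto\mathbb E_x[f(x,z)\chi_S(x)]$. With $x,y\in\{0,1\}^j$ and $z\in\{0,1\}^{n-j}$ uniform, this gives
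$$W_j(S):=\sum_{T:\,T\cap[j]=S}\hat f(T)^2=\mathbb E_{x,y,z}\big[f(x,z)f(y,z)\chi_S(x\oplus y)\big].$$
So $O(\eta^{-2}\log\frac{2n}{\eta\delta})$ queries estimate $W_j(S)$ to within $\eta/4$, with failure probability at most $\eta\delta/(4n)$.

Start with the list $\{\varnothing\}$. For $j=1,\dots,n$, replace each listed $S$ by $S$ and $S\cup\{j\}$, and keep the sets whose estimated $W_j$ is at least $3\eta/4$. If more than $2/\eta$ sets survive, stop and output the empty list.

At most $4n/\eta$ estimates are made, so all are accurate with probability at least $1-\delta$. In that case each survivor has $W_j\ge\eta/2$, and since $\sum_SW_j(S)=1$, the algorithm does not stop early. If $\hat f(T)^2\ge\eta$, then $W_j(T\cap[j])\ge\eta$ for every $j$, so $T$ is in the final list. ■
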